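\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Cost of Exact Phase Retrieval by Linear Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linearization of phase retrieval replaces the signal $x\in\IC^n$ by $S$ smooth functions of $x$, chosen independently of the measurement vectors, and turns each measurement into linear equations for them. For $N$ complex Gaussian measurements, $2n\le N\le n^2$, the least $S$ for which a nondegenerate linearization can have a one-dimensional null space is shown to satisfy
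\[
\log S\asymp \frac{n^2}{N}\log\frac Nn .
\]
The lower bound uses no complexity assumption and holds for arbitrary smooth functions. Hence an exact linearization of polynomial size needs $\Omega(n^2)$ measurements, and one with $O(n)$ measurements has exponential size.
\end{abstract}

\section{Introduction}

Let $A=[a_i]$ be an $n\times N$ matrix with i.i.d.\ circularly symmetric complex Gaussian entries, and let $x_0\in\IC^n$, $n\ge2$. Phase retrieval asks for $x_0$, up to a global phase, given $A$ and the magnitudes $b(i)=|a_i^*x_0|$. We take the norm to be known, say $\|x_0\|=1$, and we assume $N\ge 2n$ throughout.

Chen, Fannjiang and Liu \cite{CFL} proposed to solve this problem by a single linear algebraic computation. They treat the weakest measurements as approximate equations $a_i^*x\approx0$ and take the least singular vector of that system, the null vector. They point out a drawback, shared by the spectral vector: the error disappears only in the limit of infinitely many data. Optimizing the weights does not cure this \cite{LAL}.

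The drawback can be removed by introducing more unknowns. The data $b(i)^2$ are linear in $xx^*$, so $n^2$ measurements yield the exact signal from one linear system \cite{BBCE}. Higher powers of $x$ and $\bar x$ lower the number of measurements and enlarge the system \cite{Bal,KE}. On the other hand, $O(n)$ measurements suffice if one adds a semidefinite constraint \cite{CL} or iterates \cite{CC}. Nothing forces the new unknowns to be monomials, so one may hope that a better choice of them gives an exact null vector method of moderate size with $O(n)$ measurements.

The following observation points the other way. A measurement confines $a_i^*x$ to a circle, and any nearby point of the plane is a signed average of points of a short arc of that circle. So a wrong signal can be made to fit each measurement by a perturbation of $a_i$ with signed mean zero. In a nonzero joint moment of such perturbations every index occurs at least twice. For small $j$ there are therefore roughly $N^{j/2}/(j/2)!$ nonzero moments of degree $j$, against $n^j/j!$ monomials of degree $j$ in the signal. The first number stays the smaller one until $j$ is of order $n^2/N$.

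The aim of this paper is to turn this deficit into a lower bound for every smooth choice of unknowns, and to show that the bound is attained up to a constant in the exponent.

\section{Linearization theorem}\label{sec:main}

Let $\Sigma$ be the unit sphere of $\IC^n$ and fix $x_0\in\Sigma$. A \emph{lifting} is a smooth map $\psi$ from a neighborhood of $x_0$ in $\Sigma$ to $\IC^S$, with $\psi(x_0)\ne0$, that does not depend on $A$. A row vector $h$ is \emph{informative} if the function $h\psi$ vanishes at $x_0$ and its differential there does not. The lifting is \emph{nondegenerate} if such an $h$ exists. This only excludes liftings for which the line through $\psi(x)$ is stationary at $x_0$.

For $I\subset\{1,\dots,N\}$ let
\[
X_I:=\{x\in\Sigma:\ |a_i^*x|=b(i),\ i\in I\}.
\]
A row vector $h$ is an \emph{equation of width $\ell$} if, for some $I$ with $|I|=\ell$,
\begin{equation}\label{eqn}
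h\psi(x)=0\quad\hbox{for all $x\in X_I$ near $x_0$.}
\end{equation}
Thus an equation is any linear constraint on the new unknowns that follows from $\ell$ measurements and an arbitrarily good initial guess. It may depend on the data in any way. Let $\cN_\ell\subset\IC^S$ be the common null space of \emph{all} equations of width $\ell$. It contains $\psi(x_0)$, and the null vector is exact when $\dim\cN_\ell=1$.

Below, $c$ is an absolute constant. The proofs work with $c=2^{-28}$, which has not been optimized. The main result is the following lower bound.

\begin{thm}\label{lower}
Let $\psi$ be a nondegenerate lifting and let $1\le \ell\le cn\sqrt{n/N}$. If $\dim\cN_\ell=1$ with positive probability, then
\begin{equation}\label{main}
S\ge\Big(\frac Nn\Big)^{k/4},\qquad k=\Big\lfloor \frac{cn^2}{N}\Big\rfloor .
\end{equation}
\end{thm}

Note that $\ell=1$ is allowed whenever $k\ge1$. For the converse, let $1\le d\le n$ and consider the lifting and the equations of width one
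\begin{equation}\label{mac}
\psi_d(x):=\big(x^\alpha\overline{x(j)},\ x^\beta\big)_{|\alpha|=d,\ |\beta|=d-1,\ j\le n},
\qquad x^\beta\big(|a_i^*x|^2-b(i)^2\big)=0 .
\end{equation}
The signal is read off from any nonzero block $(x^\alpha\overline{x(j)})_{j\le n}$.

\begin{thm}\label{upper}
If $N\ge n+1+(n-1)\lceil n/d\rceil$, then almost surely the null space of the equations \eqref{mac} is spanned by $\psi_d(x_0)$.
\end{thm}

\begin{rmk}
To see what the two theorems say together, let $S_*$ be the least dimension of a nondegenerate lifting for which $\dim\cN_1=1$ with positive probability. Then, with absolute implied constants,
\begin{equation}\label{sharp}
\log S_*\asymp\frac{n^2}{N}\log\frac Nn,\qquad 2n\le N\le n^2 .
\end{equation}
For the upper bound, put $\lambda=N/n$ and $d=\lceil n/(\lfloor\lambda\rfloor-1)\rceil$. Theorem \ref{upper} applies and $n/\lambda\le d\le4n/\lambda$, so
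\[
S_*\le 2n\binom{n+d-1}{d}\le 2n(2e\lambda)^{4n/\lambda}=\lambda^{O(n/\lambda)} .
\]
The lower bound is \eqref{main} when $N\le cn^2$. For larger $N$ it is enough that $S_*\ge2n-2$. Indeed, some equation must have a nonzero differential, which is then proportional to that of some $|a_i^*x|^2$. The latter has a density in a real space of dimension $2n-2$, so the differentials of the components of $\psi$ must span that space.

In particular, $S_*$ is polynomial in $n$ if and only if $N=\Omega(n^2)$, and $S_*=e^{\Theta(n)}$ when $N=O(n)$.
\end{rmk}

The obstruction persists if we ask for only one unknown and let the equations hold only to finite order. Say that an equation has \emph{order $M$} if \eqref{eqn} is weakened to $h\psi(x)=O(\|x-x_0\|^{M+1})$ on $X_I$. Let $\cN_{\ell,M}\subset\cN_\ell$ be the corresponding null space.

\begin{thm}\label{weak}
Let $L\ge2$, and let $k,\ell$ be integers with $1\le k\le cn^2/(LN)$ and $1\le\ell\le cn/L$. If a fixed informative $h$ vanishes on $\cN_{\ell,4k+1}$ with positive probability, then $S\ge L^k$.
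\end{thm}

For example, let $f=\psi_1/\psi_2$ be a ratio of two unknowns that is defined and has a nonzero differential at $x_0$, and take $h\psi=\psi_1-f(x_0)\psi_2$. With $L=2$, the theorem says that the equations cannot determine this one ratio unless $S\ge2^{\lfloor cn^2/(2N)\rfloor}$, even if each equation uses $cn/2$ measurements. Now fix $k$, let $\ell=1$ and $N=O(n)$, and take $L$ of order $n$. Then order $4k+1$ already requires $\Omega(n^k)$ unknowns. For comparison, Newton's linearization has order one, and the $O(n^M)$ Taylor monomials in local coordinates achieve order $M$.

Theorem \ref{lower} also applies to eigenvector methods.

\begin{cor}\label{spec}
Let $\psi:\Sigma\to\IC^S\setminus\{0\}$ be smooth, and nondegenerate at some point. Let $H(a,\beta)$ be any measurable function with values in the $S\times S$ matrices. Let $x_0$ be uniform on $\Sigma$ and independent of $A$. If $\psi(x_0)$ almost surely spans an eigenspace of $\sum_iH(a_i,b(i))$, then \eqref{main} holds.
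\end{cor}

\begin{proof}
Put $H_i=H(a_i,b(i))$. Given $x_0$, the components of $H_i\psi(x_0)$ orthogonal to $\psi(x_0)$ are i.i.d.\ and sum to zero. Hence they are almost surely constant, and so zero. Given $(a_i,b(i))$, the law of $x_0$ has full support in $X_{\{i\}}$. By continuity, $\psi(x)$ is an eigenvector of $H_i$ for every $x\in X_{\{i\}}$. The eigenvalue is continuous and takes finitely many values, so near $x_0$ it is a constant $\mu_i$. The rows of $H_i-\mu_i$ are therefore equations of width one, and $\cN_1$ lies in the eigenspace spanned by $\psi(x_0)$. Since $\psi$ is nondegenerate on an open set, Theorem \ref{lower} applies at some $x_0$.
\end{proof}

The spectral vector, and the null vector with a fixed threshold, correspond to $\psi(x)=x$ and $H(a,\beta)=w(\beta)aa^*$. So for $N=o(n^2)$ the drawback noted in \cite{CFL} survives every change of the summands $H$ and every nondegenerate smooth lifting of polynomial dimension.

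The construction \eqref{mac} is a Macaulay matrix, as used in the XL algorithm \cite{XL} and, in a different form, for phase retrieval in \cite{KE}. Baena, Cabarcas and Verbel \cite{BCV} multiply by only one group of variables, as we do. They obtain essentially the same degree for generic bilinear systems under a semiregularity conjecture. Related hierarchies detect rank-one matrices in generic subspaces \cite{JLV,DWW}. Theorem \ref{upper} is included to show that Theorem \ref{lower} is sharp. The negative results in \cite{BCV,DWW} count rows and columns for a prescribed polynomial lifting, and they leave other choices of unknowns open. The impossibility result of \cite{HX} concerns worst-case Fourier data and is a reduction from an NP-hard problem.

Two ideas in the proof come from complexity theory. Converting a formal moment sequence into a lower bound on a dimension is the method of Pitassi and Robere \cite{PR} for monotone span programs, which builds on Razborov's rank measure \cite{Raz}. Their hard instances are Boolean and specially composed, whereas here only generic $A$ is available. Multiplying by all monomials of a given degree before counting dimensions is borrowed from shifted partial derivatives \cite{Kay}.

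The theorems are not lower bounds for general algorithms, as \cite{CL,CC} show. They concern unknowns that are fixed before $A$ is drawn and are determined by the linear equations alone. Some limit on the width is necessary, because $2n-2$ measurements determine $x_0$ locally up to phase. Complex measurements are also essential. In the real case a measurement reads $a_i^\top x=\pm b(i)$ with a fixed sign near $x_0$, and the lifting $(x,1)$ suffices.

\section{Proof of Theorems \ref{lower} and \ref{weak}}

We may assume $k\ge1$. Then $n\ge2/c$, and $s:=\lfloor (n-1)/2\rfloor\ge n/4$.

Let $\delta=(\delta_1,\dots,\delta_s)$ be formal variables. Let $P_j$ be the space of homogeneous polynomials of degree $j$ in $\delta$. Its dimension $D_j=\binom{s+j-1}{j}$ satisfies
\begin{equation}\label{D}
D_{j-1}\le\frac js\,D_j,\qquad D_j\ge\Big(\frac sj\Big)^j,\qquad j\ge1 .
\end{equation}
Let $\cO_M$ be the ring $\IC[[\delta]]$ modulo terms of degree greater than $M$. Write $\cF_M$ for the image in $\cO_M$ of a space $\cF\subset\IC[[\delta]]$. The product of two spaces means the span of the products of their elements. For $p=(u_i,v_i)_{i\le N}\in\IC^{2sN}$ put
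\[
q_i:=(1+u_i\cdot\delta)(1+v_i\cdot\delta)-1,
\]
where the dot product is bilinear. Let $\fa_I(p)\subset\cO_M$ be the ideal generated by $q_i$, $i\in I$.

The proof rests on two propositions. The first translates the hypothesis into algebra.

\begin{prop}\label{reduce}
Let $\cH$ be a fixed space of row vectors that contains an informative one, and let $\ell\le n$, $M\ge1$. Suppose that with positive probability every $h\in\cH$ vanishes on $\cN_{\ell,M}$. Then there is a linear map $\pi$ from row vectors to $\IC[[\delta]]$, independent of $M$, whose range $\cF$ and the subspace $\cC=\pi(\cH)$ satisfy $\cC_1\neq0$ and
\begin{equation}\label{hyp}
\cC_M\subset\sum_{|I|=\ell}\cF_M\cap\fa_I(p)\quad\hbox{for all $p$ in a set of positive measure.}
\end{equation}
\end{prop}

\begin{proof}
On the given event, every $h\in\cH$ is a linear combination of equations of width $\ell$ and order $M$. Let $h_0\in\cH$ be informative. Every $X_I$ contains the circle $e^{\mathrm i\theta}x_0$, so the derivative of $h_0\psi$ along this circle vanishes at $x_0$. Hence its differential is nonzero on $x_0^\perp$.

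Choose an orthonormal basis whose last vector is $x_0$, and put
\[
x(\xi)=(\xi,1)/\sqrt{1+\|\xi\|^2},\qquad\xi\in\IC^{n-1}.
\]
The linear part $\sigma\cdot\xi+\tau\cdot\bar\xi$ of $h_0\psi(x(\xi))$ is nonzero. After permuting the basis, $\sigma_1\ne0$ or $\tau_{s+1}\ne0$. After changing the sign of the first basis vector if necessary, $\sigma_1+\tau_{s+1}\ne0$.

Write $a_i^*(\xi,1)=(a_i^*x_0)(1+\omega_i\cdot\xi)$. The vectors $\omega_i\in\IC^{n-1}$ have a joint density, and $x(\xi)\in X_I$ if and only if
\[
\tilde q_i:=(1+\omega_i\cdot\xi)(1+\bar\omega_i\cdot\bar\xi)-1-\xi\cdot\bar\xi=0,\qquad i\in I .
\]
Almost surely any $\ell$ of the real functions $\tilde q_i$ have independent differentials at $0$, so they are part of a local coordinate system. Let $h$ be an equation of order $M$ for the set $I$. In those coordinates we see that the Taylor series of $h\psi(x(\xi))$ lies in the ideal generated by $\tilde q_i$, $i\in I$, up to terms of degree greater than $M$.

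Define $\pi(h)$ by taking this Taylor series in $\IC[[\xi,\bar\xi]]$ and substituting
\[
\xi_j\mapsto\delta_j,\qquad\bar\xi_{s+j}\mapsto\delta_j\qquad(1\le j\le s),
\]
with all other variables sent to $0$. The substitution is a ring homomorphism that preserves degrees. It sends $\xi\cdot\bar\xi$ to $0$ and $\tilde q_i$ to $q_i$, where $u_i(j)=\omega_i(j)$ and $v_i(j)=\overline{\omega_i(s+j)}$. This $p$ has a density on $\IC^{2sN}$, which gives \eqref{hyp}. The coefficient of $\delta_1$ in $\pi(h_0)$ is $\sigma_1+\tau_{s+1}$, so $\cC_1\ne0$.
\end{proof}

The second proposition says that \eqref{hyp} forces $\dim\cF_M$ to grow.

\begin{prop}\label{growth}
Let $L\ge1$, $1\le k\le cn^2/(LN)$ and $4k<M\le s/2$. Let $\cC\subset\cF\subset\IC[[\delta]]$ satisfy \eqref{hyp}, with $\dim\cF\le S$ and
\begin{equation}\label{small}
4S\Big(\frac{e(\ell+k)M}{ks}\Big)^k\le1 .
\end{equation}
Then
\[
\dim\cF_M\ge(2^9L)^k\dim\cC_{M-4k}.
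\]
\end{prop}

We prove Proposition \ref{growth} in Section \ref{sec:growth}. First we deduce the two theorems.

For Theorem \ref{weak}, suppose $S<L^k$. Apply Proposition \ref{reduce} with $\cH=\IC h$ and $M=4k+1\le5k\le s/2$. Since $\ell+k\le2cn/L$, the left side of \eqref{small} is at most $4(40ec)^k\le1$. Proposition \ref{growth} gives $S\ge(2^9L)^k\dim\cC_1>L^k$, a contradiction.

For Theorem \ref{lower}, put $\lambda=N/n$ and suppose $S<\lambda^{k/4}$. If $\dim\cN_\ell=1$, then every element of $\cH=\{h:h\psi(x_0)=0\}$ vanishes on $\cN_\ell$. So \eqref{hyp} holds for every $M\ge1$. Moreover $\dim\cC_M\ge\dim\cF_M-1$, because $\cH$ has codimension one.

Let $r=\lceil\lambda^{1/4}\rceil$ and $M=4kj+1$ with $1\le j\le r$. Then
\[
M\le10k\lambda^{1/4}\le10cn\le s/2,\qquad \frac{\ell+k}{s}\le 8c\lambda^{-1/2}.
\]
Hence the left side of \eqref{small} is at most $4(80ec)^k\le1$. Proposition \ref{growth} with $L=1$ gives
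\[
\dim\cC_{M}\ge2^{9k}\dim\cC_{M-4k}-1\ge2^{8k}\dim\cC_{M-4k}.
\]
Starting from $\dim\cC_1\ge1$, we obtain $S\ge2^{8kr}\ge r^k\ge\lambda^{k/4}$, a contradiction. \qed

\subsection{Proof of Proposition \ref{growth}}\label{sec:growth}

We work in $\cO=\cO_M$. The sum in \eqref{hyp} has dimension at most $S$, so at most $S$ of its terms are needed for any given $p$. There are finitely many families of sets $I$. Hence one family $\cI$, with $|\cI|\le S$, suffices for a set of $p$ of positive measure.

For $\rho\in\cC_M$ consider the conditions
\begin{equation}\label{system}
\rho=\sum_{I\in\cI}f_I,\qquad f_I=\sum_{i\in I}g_{I,i}\,q_i,\qquad f_I\in\cF_M,\quad g_{I,i}\in\cO .
\end{equation}
They form a finite linear system whose coefficients are polynomials in $p$. It is solvable on a set of positive measure, so it is solvable over the field $\IC(p)$. Doing this for a basis of $\cC_M$, we obtain for every $\rho$ a solution that is rational in $p$. All these solutions are regular on a common set $\Omega$, the complement of an algebraic hypersurface.

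We now construct the moments described in the introduction. Fix $p$ and put $\alpha_i=1+u_i\cdot\delta$ and $\beta_i=1+v_i\cdot\delta$. These are units of $\cO$, and $q_i=\alpha_i\beta_i-1$. For a multi-index $\gamma=(\gamma_i,\gamma_i')_{i\le N}$ write
\[
|\gamma|_i=\gamma_i+\gamma_i',\qquad|\gamma|_I=\sum_{i\in I}|\gamma|_i,\qquad |\gamma|=\sum_{i\le N}|\gamma|_i .
\]
Let $e_i,e_i'$ be the unit multi-indices.

\begin{prop}\label{moments}
There are elements $m_\gamma\in\cO$ such that

{\bf (i)} $m_0=1$, and $m_\gamma=0$ if $|\gamma|_i=1$ for some $i$;

{\bf (ii)} $q_im_\gamma+\beta_im_{\gamma+e_i}+\alpha_im_{\gamma+e_i'}+m_{\gamma+e_i+e_i'}=0$ for all $\gamma$ and $i$;

{\bf (iii)} $m_\gamma\in\fa_I(p)^{\lceil|\gamma|_I/2\rceil}$ for all $\gamma$ and $I$.
\end{prop}

\begin{proof}
Fix $i$ and drop it from the notation. The conic
\[
Q(w,w'):=(\alpha+w)(\beta+w')-1=q+\beta w+\alpha w'+ww'=0
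\]
is parametrized by the power series
\[
w'=\phi(w):=\frac1{\alpha+w}-\beta=-\frac q\alpha-\frac w{\alpha^2}+\frac{w^2}{\alpha^3}-\cdots .
\]
For $f\in\cO[w,w']$ expand $f(w,\phi(w))=\sum_jf_jw^j$ and define
\[
E[f]:=f_0+q\alpha^2f_2 .
\]
Then $E$ is $\cO$-linear, $E[1]=1$, $E[w]=E[w']=0$, and $E[Qf]=0$ for every $f$.

Both $w$ and $\phi$ lie in the ideal $(q,w)$ of $\cO[[w]]$. So if $f$ is a monomial of degree $j\ge2$, then $q^j$ divides $f_0$ and $q^{j-2}$ divides $f_2$. Thus $q^{j-1}$ divides $E[f]$, and $j-1\ge j/2$. The products
\[
m_\gamma:=\prod_{i\le N}E_i\big[w^{\gamma_i}(w')^{\gamma_i'}\big]
\]
have the three properties.
\end{proof}

Define
\[
Y(p):=\sum_{2k<|\gamma|\le4k}m_\gamma P_{4k-|\gamma|},\qquad
J(p):=\sum_{I\in\cI}\fa_I(p)^k,\qquad \cV:=\cC_MP_{4k}.
\]
The space $\cV$ does not depend on $p$. The next statement is the main step.

\begin{prop}\label{contain}
For every $p\in\Omega$,
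\begin{equation}\label{key}
\cV\subset\cF_M\,Y(p)+J(p),\qquad\dim Y(p)\le(2^{15}L)^{-k}D_{4k}.
\end{equation}
\end{prop}

\begin{proof}
Fix $\rho\in\cC_M$ and $z\in\IC^s$, and put $t=z\cdot\delta$. In the rational solution of \eqref{system}, replace $u_i$ by $u_i+\eta_iz$ and $v_i$ by $v_i+\eta_i'z$. Expand in the $2N$ variables $\eta$. This gives identities in $\cO[[\eta]]$,
\[
\rho=\sum_{I\in\cI}f_I(\eta),\qquad
f_I(\eta)=\sum_\gamma f_{I,\gamma}\,\eta^\gamma=\sum_{i\in I}g_{I,i}(\eta)\,q_i(\eta),
\]
in which every $f_{I,\gamma}$ lies in $\cF_M$ and
\[
q_i(\eta)=q_i+t\beta_i\eta_i+t\alpha_i\eta_i'+t^2\eta_i\eta_i' .
\]

With $I_c$ the complement of $I$, consider the sets of multi-indices
\[
\Gamma_0=\{|\gamma|\le2k\}\ \subset\ \Gamma_I=\{|\gamma|_I\le2k,\ |\gamma|_{I_c}\le2k\}.
\]
For $*=0$ or $*=I$, define an $\cO$-linear map $\Lambda_*:\cO[[\eta]]\to\cO$ by
\[
\Lambda_*\Big(\sum_\gamma f_\gamma\eta^\gamma\Big):=\sum_{\gamma\in\Gamma_*}t^{4k-|\gamma|}m_\gamma f_\gamma .
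\]
We claim that $\Lambda_I(q_i(\eta)\eta^\gamma)\in\fa_I(p)^k$ for every $i\in I$ and every $\gamma$. There are three cases.
\begin{itemize}
\item If $\gamma\notin\Gamma_I$, then none of the four exponents in $q_i(\eta)\eta^\gamma$ is in $\Gamma_I$, and the value is $0$.
\item If $\gamma\in\Gamma_I$ and $|\gamma|_I\le2k-2$, then all four are in $\Gamma_I$. The value is $t^{4k-|\gamma|}$ times the sum in Proposition \ref{moments}(ii), which is $0$.
\item If $\gamma\in\Gamma_I$ and $|\gamma|_I\ge2k-1$, then every moment that occurs lies in $\fa_I(p)^k$, by Proposition \ref{moments}(iii).
\end{itemize}
It follows that $\Lambda_If_I(\eta)\in J(p)$. Since $\rho$ does not depend on $\eta$,
\[
t^{4k}\rho=\Lambda_0\rho=\sum_{I\in\cI}\Lambda_If_I(\eta)-\sum_{I\in\cI}\ \sum_{\gamma\in\Gamma_I\setminus\Gamma_0}t^{4k-|\gamma|}m_\gamma f_{I,\gamma}\ \in\ J(p)+\cF_MY(p).
\]
The space on the right depends on neither $z$ nor $\rho$, and the powers $(z\cdot\delta)^{4k}$ span $P_{4k}$. This proves the inclusion in \eqref{key}.

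Let $\nu_j$ be the number of $\gamma$ with $|\gamma|=j$ and $|\gamma|_i\ne1$ for all $i$. For $0\le\theta\le1/2$,
\[
\sum_j\nu_j\theta^j=\Big(1+\sum_{j\ge2}(j+1)\theta^j\Big)^N\le(1+8\theta^2)^N\le e^{8N\theta^2}.
\]
Take $R=2^8\sqrt L$ and $\theta=4kR/s$. The bounds $k\le cn^2/(LN)$, $N\ge2n$ and $s\ge n/4$ give $\theta\le2^{11}c\le1/2$ and $8N\theta^2\le2^{27}ck=k/2$. By Proposition \ref{moments}(i) and \eqref{D},
\[
\frac{\dim Y(p)}{D_{4k}}\le\sum_{j>2k}\nu_j\Big(\frac{4k}s\Big)^j\le R^{-2k}\sum_j\nu_j\theta^j\le R^{-2k}e^{k/2}\le(2^{15}L)^{-k}. \qedhere
\]
\end{proof}

It remains to show that $J(p)$ absorbs little of $\cV$, and that $\cV$ is large. For a subspace $W\subset\cO$, let $\ini_jW\subset P_j$ consist of the degree $j$ parts of those elements of $W$ that have no terms of lower degree. Then $\dim W=\sum_{j\le M}\dim\ini_jW$.

\begin{prop}\label{transv}
There is $p\in\Omega$ with $\dim(\cV\cap J(p))\le\frac12\dim\cV$.
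\end{prop}

\begin{proof}
Start with any $p\in\Omega$. The ideal $J(p)$ has at most $S\binom{\ell+k-1}{k}$ generators, none with terms of degree less than $k$. By \eqref{D}, $M\le s/2$ and \eqref{small}, we have for $j\le M$
\[
\dim\ini_jJ(p)\le S\binom{\ell+k-1}{k}\sum_{j'\le j-k}D_{j'}
\le2S\Big(\frac{e(\ell+k)}k\Big)^k\Big(\frac Ms\Big)^kD_j\le\frac{D_j}2 .
\]
For $U$ in the unitary group $\mathrm U(s)$, the substitution $\delta\mapsto U\delta$ preserves degrees and carries $J(p)$ to $J(p^U)$, where $p^U=(U^\top u_i,U^\top v_i)_i$. The group is a connected real analytic manifold, so $p^U\in\Omega$ for almost every $U$.

Each $P_j$ is an irreducible representation of $\mathrm U(s)$. Give it an invariant inner product, and let $\Pi_j$ and $\Pi_j^U$ be the orthogonal projections onto $\ini_j\cV$ and $\ini_jJ(p^U)$. By Schur's lemma, the Haar average of $\Pi_j^U$ is the scalar $\dim\ini_jJ(p)/D_j\le1/2$. Also
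\[
\dim(\cV\cap J(p^U))\le\sum_j\dim\big(\ini_j\cV\cap\ini_jJ(p^U)\big)\le\sum_j\tr(\Pi_j\Pi_j^U).
\]
The average of the right side is at most $\frac12\dim\cV$, so some $p^U\in\Omega$ has the required property.
\end{proof}

Next recall Macaulay's theorem.

\begin{prop}[\cite{Mac}; see also {\cite[Section 4.2]{BH}}]
Let $W\subset P_j$ be a subspace, and let $W'$ be spanned by the first $\dim W$ monomials of degree $j$ in lexicographic order. Then $\dim WP_{j'}\ge\dim W'P_{j'}$ for all $j'\ge0$.
\end{prop}

We use it in the form
\begin{equation}\label{shadow}
\dim WP_{4k}\ge2^{-5k}D_{4k}\dim W\qquad\hbox{if } W\subset P_j,\ \dim W\le D_k .
\end{equation}
To see this, multiply $W$ by a power of $\delta_1$ so that $j\ge k$. The first $D_k$ monomials of degree $j$ are those divisible by $\delta_1^{j-k}$. So we may replace $W$ by a space spanned by monomials of degree $k$. A monomial of degree $5k$ has at most $2^{5k}$ monomial divisors, and \eqref{shadow} follows by counting products.

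Condition \eqref{small} and \eqref{D} imply $S\le(s/k)^k\le D_k$. Thus \eqref{shadow} applies to each $\ini_j\cC_M$. Since $\ini_{j+4k}\cV\supset(\ini_j\cC_M)P_{4k}$ for $j\le M-4k$, summing over $j$ gives
\[
\dim\cV\ge2^{-5k}D_{4k}\dim\cC_{M-4k}.
\]
On the other hand, take $p$ from Proposition \ref{transv} and reduce \eqref{key} modulo $J(p)$. This gives
\[
\tfrac12\dim\cV\le\dim\cF_M\cdot\dim Y(p)\le(2^{15}L)^{-k}D_{4k}\dim\cF_M .
\]
The last two inequalities yield $\dim\cF_M\ge2^{10k-1}L^k\dim\cC_{M-4k}$, which proves Proposition \ref{growth}. \qed

\section{Proof of Theorem \ref{upper}}

Replace $\bar x$ by an independent variable $y\in\IC^n$, and replace the $i$-th measurement by
\[
Q_i(x,y)=(u_i\cdot x)(v_i\cdot y)-(u_i\cdot x_0)(v_i\cdot y_0),\qquad u_i,v_i\in\IC^n .
\]
The original problem is the case $u_i=\bar a_i$, $v_i=a_i$, $y_0=\bar x_0$. A null vector is a linear functional $\Lambda$ on the forms of bidegrees $(d,1)$ and $(d-1,0)$ that vanishes on $g(x)Q_i$ for all $i$ and all forms $g$ of degree $d-1$. Evaluation at $(x_0,y_0)$ is one such functional.

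The minors of the system are polynomials in $(u_i,v_i)$, and a nonzero polynomial is almost surely nonzero at $(\bar a_i,a_i)$. So it suffices to find one choice of $(u_i,v_i)$ for which the null space has dimension one. By separate linear changes of $x$ and $y$, we may also choose the nonzero vectors $x_0,y_0$ freely. Following the theme of \cite{CFL}, we use a configuration in which all but two of the measured values are zero.

Identify $x$ with a univariate polynomial of degree less than $n$, and write $x[\tau]$ for its value at $\tau$. Split $y$ into $B=\lceil n/d\rceil$ blocks $y_1,\dots,y_B$, of lengths $d_1=d$ and $d_l\le d$. Identify $y_l$ with a polynomial of degree less than $d_l$. For each $l$ choose a set $\Theta_l$ of $n+d_l-1$ nodes, and measure $x[\tau]\,y_l[\tau]$ for $\tau\in\Theta_l$. This uses $n+(n-1)B$ measurements.

Let $\Theta$ be $\Theta_1$ with one node removed, and let $\chi$ be the monic polynomial with simple roots $\Theta$. For $T\subset\Theta$ with $|T|=d-1$, let $y^T_1$ be the monic polynomial with roots $T$. Put $x^T=\chi/y_1^T$, and $y_l^T=0$ for $l\ge2$. All the pairs $(x^T,y^T)$ produce the same data. Take one of them as $(x_0,y_0)$.

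For a set $T$ of nodes put $g_T(x)=\prod_{\tau\in T}x[\tau]$. The forms $g_T$ with $T\subset\Theta_l$ and $|T|=d_l$ are a basis of the forms of degree $d_l$. Indeed, there are $\binom{n+d_l-1}{d_l}$ of them, and only $g_T$ is nonzero at the polynomial with roots $\Theta_l\setminus T$. For each such $T$, the values $y_l[\tau]$, $\tau\in T$, are a basis of the linear forms in $y_l$. Hence the products
\[
g_{T\setminus\{\tau\}}(x)\cdot x[\tau]\,y_l[\tau],\qquad\tau\in T\subset\Theta_l,\quad|T|=d_l,
\]
span the forms of bidegree $(d_l,1)$ in $(x,y_l)$.

For $l\ge2$ the data are zero, so a null vector $\Lambda$ vanishes on every form of bidegree $(d,1)$ in $(x,y_l)$. For $l=1$, the equations express the value of $\Lambda$ on the product above as $\chi[\tau]\,\Lambda(g_{T\setminus\{\tau\}})$. So $\Lambda$ is determined by its values in bidegree $(d-1,0)$, and the null space has dimension at most $\binom{n+d-2}{d-1}$.

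This is also the number of pairs $(x^T,y^T)$. The evaluations $\Lambda_T$ at these pairs are null vectors. For $T,T'\subset\Theta$ of size $d-1$, we have $\Lambda_T(g_{T'})\ne0$ exactly when $T=T'$. Thus the $\Lambda_T$ are a basis of the null space.

Finally add one generic measurement $Q$. The tensors $x^T\otimes y^T$ are distinct, so $Q(x^T,y^T)\ne0$ except at $(x_0,y_0)$. If $\Lambda=\sum_Tc_T\Lambda_T$ also satisfies $\Lambda(g_TQ)=0$ for all $T$, then every $c_T$ vanishes except the one belonging to $(x_0,y_0)$. So $n+1+(n-1)B$ measurements leave a null space of dimension one, and further measurements do not change it. \qed

\end{document}
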